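# Work Advantage of a Typical Quantum Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite minimal predictive generator of a stochastic process has a torus of unitary quantum implementations, with one phase per transition. We ask how much work a typical point of this torus saves in the limit of parallel operation. For every such generator, we bound the mean saving by the work that the classical machine spends on its work-consuming transitions, plus a universal constant. With $n$ equiprobable memory states, the mean is at most four bits per symbol and at most a fraction $2^{-n}$ of the torus saves more than five, although tuned phases can save arbitrarily many. At finite cryptic order, one classical random variable determines both typical memory and typical work, up to an error that depends only on that order. For doubly stochastic order-$k$ Markov chains whose largest transition probability tends to zero, the saving converges in probability to $k_BT/(k+1)$.

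---

This Letter asks whether the thermodynamic advantage of a quantum simulator is a generic feature of quantum memory or has to be designed. We find that, apart from a few bits and a term computable from the classical machine, it has to be designed.

We first recall the setting. *Computational mechanics* assigns to a process its minimal predictive generator, the ε-machine [2], whose classical work cost is known [3]. Storing the machine's states as nonorthogonal vectors reduces its memory [4,5], sometimes by an unbounded amount [6]. The unitary version of this construction has a free phase on each transition [7].

Loomis and Crutchfield [1] derived the work rate of these quantum simulators and showed that no choice of phases costs more than the classical machine. They also charted work against compression for a three-state example, with the phases sampled uniformly. The high-advantage part of the chart had little volume, and they suggested that high advantage may lack robustness. Later work characterized the simulators with zero dissipation [8] and treated nonpredictive generators [9]. We know of no earlier theorem on the distribution of the advantage over the phases.

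The closest tools come from random quantum states [10]. Reference [11] computes the mean purity of states with fixed amplitudes and independent phases. For Gaussian tensor networks with two competing cuts, Ref. [12] expresses the entropy as the expected minimum of two surprisals, under regularity assumptions and with a slowly growing error. Fuss–Catalan spectra are known for random graph states [13] and for powers of random matrices [14]. A simulator presents three further difficulties. Its amplitudes are prescribed, and may be sparse and uneven. It reuses the same phases at every step. And its work is a difference of two entropies, either of which can be much larger than the difference.

We prove a ceiling on the typical work advantage of every finite ε-machine. We then give two-sided estimates of typical memory and work, and sharpen them for two classes of examples. All proofs are in the Supplementary Materials (SM).

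**Generators, phases, and work.** Entropies are in nats and work is in units of $k_BT$, so one *bit* of either is $\ln2$.

A generator has a finite state set $\mathcal S$ and a finite alphabet $\mathcal X$. In state $s$ it emits $x$ with probability $P(x|s)$ and moves to $f(s,x)$. A pair $(s,x)$ with $P(x|s)>0$ is an *edge*. All our generators are ε-machines: they are irreducible, and distinct states give distinct distributions over futures. The stationary distribution is $\pi$.

A word *merges* two states if both can emit it and it leads them to the same state. The *cryptic order* $k$ is the supremum of the lengths at which a word first merges two distinct states [5]. It may be infinite.

For any phases $z_{xs}=e^{i\phi_{xs}}$ on the edges, there are unit vectors $|\psi_s\rangle$ for which

$$
V|\psi_s\rangle=\sum_x z_{xs}\sqrt{P(x|s)}\;|x\rangle|\psi_{f(s,x)}\rangle \tag{1}
$$

defines an isometry [7, Thm. 1]. Let $S,X,S'$ be the state, symbol and next state in stationary operation, and put

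$$
\rho=\sum_s\pi_s|\psi_s\rangle\langle\psi_s|,\qquad
\rho'=\sum_{x,s'}\Pr(x,s')\,|x\rangle\langle x|\otimes|\psi_{s'}\rangle\langle\psi_{s'}| .
$$

With $H$ and $H_q$ the Shannon and von Neumann entropies, the classical and quantum memories and work costs are

$$
C_\mu=H[S],\quad C_q=H_q(\rho),\quad W_\mu=C_\mu-H[XS'],\quad W_q=C_q-H_q(\rho').
$$

Here $W_q$ is the quasistatic rate for asymptotically many parallel copies [1]. It is the only quantum work cost we consider. The *memory compression* is $\Delta_qC=C_\mu-C_q$, the *work advantage* is $\Delta_qW=W_\mu-W_q$, and the *efficiency* is $e_q=\Delta_qW/\Delta_qC$.

Two averages appear. The symbols $\mathbb E$ and $\mathbb P$ refer to the phases. Unless stated otherwise these are independent and uniform, drawn once and then held fixed, as in Fig. 3 of Ref. [1]. Brackets $\langle\cdot\rangle$ average over stationary classical paths $s_0,x_1,s_1,\dots$. Along such a path, define

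$$
m_0=\pi_{s_0},\qquad m_t=\Pr(x_1\dots x_t,s_t),\qquad w_t=\ln\frac{m_t}{m_0}. \tag{2}
$$

Then $w_t$ is the work spent on that path by a thermodynamically reversible classical machine that writes $t$ symbols as a block. In particular $W_\mu=\langle w_1\rangle$.

**Ceiling on the work advantage.** Define

$$
\Gamma=\big\langle\ln(1+e^{w_1})\big\rangle,\qquad n_{\rm eff}=\Big(\sum_s\pi_s^2\Big)^{-1}.
$$

Our first main result is that every finite ε-machine, of any cryptic order, obeys

$$
\mathbb E\,\Delta_qW\le\Gamma+3\ln2,\qquad
\mathbb P\big[\Delta_qW>\Gamma+4\ln2\big]\le2^{-n_{\rm eff}} . \tag{3}
$$

Note that $\Gamma\le\langle\max(w_1,0)\rangle+\ln2$. The classical machine consumes work on some transitions and delivers it on others. Up to a constant, a typical quantum simulator saves no more than the total consumed.

If $\pi$ is uniform on $n$ states, then $m_1\le\pi_{s_1}=m_0$, so $\Gamma\le\ln2$. The mean advantage is then at most four bits, and the advantage exceeds five bits on at most a fraction $2^{-n}$ of the torus. Below we exhibit machines of this kind whose zero-phase advantage grows without bound. Equation (3) thus turns the observation of Ref. [1] into a theorem. It is informative for large alphabets, since $\Delta_qW\le\ln|\mathcal X|$ always holds.

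The obstacle in the proof is that the memory vectors depend on the very phases being averaged. We remove it by bounding the work by a bilinear form in those vectors. Grothendieck's inequality then controls the form for all choices of unit vectors at once.

**Typical memory and work.** Equation (3) looks one step ahead. Looking further gives two-sided estimates. Fix a horizon $L\ge1$ and let

$$
w^*=\max_{1\le t\le L}w_t .
$$

Set $\varepsilon_L=0$ if $L\ge k$. Otherwise, list the states in decreasing order of posterior probability given $X_1\dots X_L$, and let $\varepsilon_L$ be the entropy of the position of $S_L$ in that list. Finite ε-machines synchronize asymptotically [15], so $\varepsilon_L\to0$.

Our second main result is that, for every finite ε-machine and every $L\ge1$,

$$
\begin{aligned}
\mathbb E\,\big|\Delta_qC-\langle\max(w^*,0)\rangle\big|&\le\delta_L,\\
\mathbb E\,\big|W_q-\langle\min(w^*,0)\rangle\big|&\le2\delta_L,
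\end{aligned}
\qquad
\delta_L=2L\ln(2L)+3\ln(L+1)+3\varepsilon_L . \tag{4}
$$

The positive part of $w^*$ gives the typical compression, and its negative part gives the typical work. For finite $k$ we can take $L=\max(k,1)$. The error is then independent of the number of states, the alphabet and the transition probabilities.

One side of the memory estimate holds for every choice of phases:

$$
\Delta_qC\ge\langle\max(w^*,0)\rangle-\ln(L+1). \tag{5}
$$

At fixed cryptic order, therefore, the average implementation compresses only a bounded amount more than the worst one.

**Markov Generators.** Suppose $k\le1$, which includes every Markov generator. Then $\Delta_qW=\Delta_qC$, and the estimates tighten to

$$
\Gamma-\ln2\;\le\;\min_\phi\Delta_qW\;\le\;\mathbb E\,\Delta_qW\;\le\;\Gamma . \tag{6}
$$

The average simulator is within one bit of the worst. The term $\Gamma$ in Eq. (3) is also seen to be necessary.

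For this class we can separate rarity from fragility. Start from any design $\phi^0$ and multiply each $z^0_{xs}$ by an independent error $\xi_{xs}$ of modulus one, with common mean $\eta\in[0,1]$. Averaging over the errors gives

$$
-\ln3\;\le\;\mathbb E\,\Delta_qW-\Big[\eta^2\,\Delta_qW(\phi^0)+(1-\eta^2)\,\Gamma\Big]\;\le\;4\ln2 . \tag{7}
$$

For centered Gaussian phase errors of variance $\sigma^2$, we have $\eta^2=e^{-\sigma^2}$. Up to a few bits, this fraction of the designed excess over $\Gamma$ survives, whatever the size of the machine. Large advantages in Markov generators are hard to hit by chance, but they tolerate small errors once found.

**Order-$k$ Markov Generators.** Now let the states be all words of length $k\ge1$, with each emitted symbol shifted into the state. Assume the state transition matrix is doubly stochastic, so that $\pi$ is uniform. The cryptic order is $k$ whenever all transitions are allowed.

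Our third main result concerns any sequence of such ε-machines with $k$ fixed and $\max_{s,x}P(x|s)\to0$. In probability over the phases,

$$
\Delta_qW\to\frac1{k+1},\qquad
\Delta_qC\to\frac12+\frac13+\dots+\frac1{k+1}. \tag{8}
$$

The volume of the work–compression chart collapses onto one point, which does not depend on the transition probabilities. For ordinary chains the saving is $k_BT/2$, the thermodynamic counterpart of Page's half nat [10].

The best point of the chart can lie far away. For each $k$, the SM gives such a sequence on $d$ symbols whose zero-phase advantage is $\ln d-o(1)$.

The sum in Eq. (8) has $k$ terms, none smaller than $1/(k+1)$. Hence the limiting efficiency satisfies

$$
e_q=\Big[(k+1)\sum_{j=2}^{k+1}\frac1j\Big]^{-1}\le\frac1k .
$$

This is the crypticity bound that Ref. [1] observed numerically for Golden Mean generators, here obtained for a different family.

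**Closing Remarks.** For every finite ε-machine, phases chosen at random save on average at most a few bits beyond the classical quantity $\Gamma$. Any larger saving comes from interference arranged across the transitions, and the arrangements that achieve it have exponentially small volume in $n_{\rm eff}$.

Two quantitative questions remain. The family in Eq. (8) has $w^*=0$ at $L=k$, so the memory error in Eq. (4) must grow at least as $\ln k$, while we prove $O(k\ln k)$. Also, Eqs. (6) and (8) place the supremum of the mean advantage over doubly stochastic Markov generators between $\frac12$ and $\ln2$. We do not know whether it equals $\frac12$.

---

# Supplementary Materials

These materials record the properties of the memory overlaps, set up two analytic tools, prove the general bounds, and treat the examples.

## I. Memory Overlaps

Let $\Omega_{rs}=\langle\psi_r|\psi_s\rangle$. Extend $P$ and $f$ to words $u$, and write $z^{(s,u)}$ for the product of the phases along the path that starts at $s$ and emits $u$. Applying Eq. (1) $\ell$ times gives

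$$
\Omega_{rs}=\sum_{|u|=\ell}\sqrt{P(u|r)P(u|s)}\;\overline{z^{(r,u)}}\,z^{(s,u)}\,\Omega_{f(r,u)f(s,u)} .
$$

By minimality, some $\ell$ has $\sum_u\sqrt{P(u|r)P(u|s)}<1$ for all $r\ne s$. With the diagonal fixed at one, the right side is then a contraction in the maximum norm, uniformly in $\phi$. So $\Omega$ is unique and continuous in $\phi$.

The contraction preserves the set of arrays that vanish on all pairs that no word merges. Hence $\Omega$ vanishes on those pairs.

If $L\ge k$, two distinct states reached by the same word of length $L$ can never merge. Therefore:

**(O)** For $L\ge k$ and every $\phi$, the vectors $|u\rangle|\psi_{s_L}\rangle$ are orthonormal as $(u,s_L)$ ranges over the pairs of positive probability with $|u|=L$.

## II. Analytic Tools

We write $\|\cdot\|_p$ for Schatten norms, and $\mathsf S(A)=H_q(AA^\dagger)$ when $\|A\|_2=1$. Powers and logarithms of a positive matrix are taken on its support. Standard complex Gaussians $g$ have $\mathbb E|g|^2=1$, $\mathbb E|g|=\sqrt\pi/2$ and $\mathbb E|g|^4=2$.

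### A. Entropy from interpolation

We import the Stein–Hirschman theorem [16, Thm. 3.1]. Let $A(\zeta)$ be a matrix function that is holomorphic, and bounded on the strip $0\le\mathrm{Re}\,\zeta\le1$. Let $p\ge1$, $0<\theta<1$ and $1/p_\theta=(1-\theta)/2+\theta/p$. Then

$$
\ln\|A(\theta)\|_{p_\theta}\le(1-\theta)\!\int\!\beta_{1-\theta}(\tau)\ln\|A(i\tau)\|_2\,d\tau+\theta\!\int\!\beta_\theta(\tau)\ln\|A(1+i\tau)\|_p\,d\tau ,
$$

where $\beta_\theta(\tau)=\sin(\pi\theta)/[2\theta(\cosh\pi\tau+\cos\pi\theta)]$ is a probability density. As $\theta\to0$, it converges in $L^1$ to $\beta(\tau)=\pi/[2(\cosh\pi\tau+1)]$. The idea of differentiating an interpolation inequality to bound an entropy comes from work on recoverability [16,17].

**Lemma 1.** Let $A(\zeta)$ be a finite sum of matrices multiplied by exponentials $e^{c\zeta}$ with $c$ real. Suppose $\|A(0)\|_2=1$ and $\|A(i\tau)\|_2\le1$ for all real $\tau$. With $\kappa=1/p-1/2$,

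$$
\kappa\,\mathsf S(A(0))+\mathrm{Re}\,\mathrm{tr}\,A(0)^\dagger A'(0)\le\ln\int\beta(\tau)\,\|A(1+i\tau)\|_p\,d\tau . \tag{S1}
$$

There is also an averaged form. Let the coefficient matrices be random and bounded, with $\|A(0)\|_2=1$ always and $\mathbb E\|A(i\tau)\|_2^2\le1$. Then Eq. (S1) holds with $\mathbb E$ applied to the left side and to the norm on the right.

*Proof.* Take a singular value decomposition $A=A(0)=\sum_i\sigma_i|u_i\rangle\langle v_i|$, and put

$$
Y_\theta=\|A\|_{p_\theta}^{1-p_\theta}\sum_i\sigma_i^{p_\theta-1}|u_i\rangle\langle v_i| .
$$

This matrix has norm one in the norm dual to $\|\cdot\|_{p_\theta}$, and it tends to $A$ as $\theta\to0$. Hölder's inequality gives

$$
\|A(\theta)\|_{p_\theta}\ge\mathrm{Re}\,\mathrm{tr}\,Y_\theta^\dagger A(\theta)=\|A\|_{p_\theta}+\theta\,\mathrm{Re}\,\mathrm{tr}\,A^\dagger A'(0)+o(\theta).
$$

Direct differentiation gives $\|A\|_{p_\theta}=1+\theta\kappa\,\mathsf S(A)+o(\theta)$.

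In the interpolation inequality, drop the first integral, which is nonpositive, and apply Jensen's inequality to the second. Dividing by $\theta$ and letting $\theta\to0$ proves Eq. (S1).

In the random case, take expectations first. The first integral has nonpositive mean by Jensen's inequality. For small $\theta$, the quantity $\theta^{-1}\ln\|A(\theta)\|_{p_\theta}$ is uniformly bounded, so Fatou's lemma justifies the limit. ∎

### B. Random phases against arbitrary vectors

For a complex array $b=(b_{sy})$, define

$$
\gamma(b)=\sup\,\mathrm{Re}\sum_{s,y}b_{sy}\langle u_s|v_y\rangle ,
$$

where the supremum is over unit vectors in any Hilbert space. Let $\gamma_1(b)$ be the same supremum in dimension one. The complex Grothendieck inequality, with Haagerup's constant [18], states that $\gamma\le1.405\,\gamma_1$.

The next lemma is a complex version of a standard row-and-column estimate [19]. Combining such estimates with Grothendieck's inequality is a known approach to sparse random matrices [20]. We include the proof to fix the constant.

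**Lemma 2.** Let $a_{sy}\ge0$, and let the $z_{sy}$ be independent uniform phases. With $R_s^2=\sum_ya_{sy}^2$ and $T_y^2=\sum_sa_{sy}^2$,

$$
\mathbb E\,\gamma\big((a_{sy}z_{sy})\big)\le1.405\sqrt2\,\Big(\sum_sR_s+\sum_yT_y\Big).
$$

*Proof.* Take independent standard complex Gaussians $g_{sy},g_s,g_y$. For unimodular scalars $u_s,v_y$, set

$$
Y_{u,v}=\mathrm{Re}\sum_{s,y}a_{sy}g_{sy}u_sv_y,\qquad
Z_{u,v}=\sqrt2\,\mathrm{Re}\Big(\sum_sR_sg_su_s+\sum_yT_yg_yv_y\Big).
$$

Since $|uv-u'v'|^2\le2|u-u'|^2+2|v-v'|^2$, each increment of $Y$ has variance at most that of the same increment of $Z$. The Sudakov–Fernique inequality [21] then gives

$$
\mathbb E\sup Y\le\mathbb E\sup Z=\sqrt2\;\mathbb E|g|\,\Big(\sum_sR_s+\sum_yT_y\Big).
$$

Write $g_{sy}=|g_{sy}|z_{sy}$ and average over the moduli. Convexity of $\gamma_1$ gives $\mathbb E|g|\cdot\mathbb E\gamma_1(az)\le\mathbb E\sup Y$. Grothendieck's inequality completes the proof. ∎

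## III. Ceiling on the Work Advantage

We prove Eq. (3). Define maps from $\mathbb C^{\mathcal S}$ to the memory space by

$$
\Psi|s\rangle=\sqrt{\pi_s}\,|\psi_s\rangle,\qquad
A_x|s\rangle=z_{xs}\sqrt{\pi_sP(x|s)}\,|\psi_{f(s,x)}\rangle ,
$$

and let $G=\Psi^\dagger\Psi$. Then $H_q(G)=C_q$ and $\rho'=\bigoplus_xA_xA_x^\dagger$. Since $V$ is an isometry,

$$
\sum_xA_x^\dagger A_x=G .
$$

In particular, each $A_x$ vanishes on $\ker G$.

For an edge $(s,x)$, write $y=(x,f(s,x))$ and

$$
\nu_{sx}=1+e^{-w_1}=1+\frac{\pi_s}{\Pr(y)} .
$$

Set $\nu_{sx}=1$ on non-edges. Let $D_x=\sum_s\nu_{sx}|s\rangle\langle s|$, and consider the block-diagonal family

$$
A(\zeta)=\bigoplus_xA_x\,D_x^{-\zeta/2}\,G^{\zeta/2}.
$$

It satisfies $A(0)=\bigoplus_xA_x$ and $\|A(i\tau)\|_2\le\|A(0)\|_2=1$. The diagonal entries of $A_x^\dagger A_x$ are $\pi_sP(x|s)$, so

$$
\mathrm{tr}\,A(0)^\dagger A'(0)=-\tfrac12\langle\ln\nu\rangle+\tfrac12\mathrm{tr}\,G\ln G=-\tfrac12\langle\ln\nu\rangle-\tfrac12C_q .
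$$

Lemma 1 with $p=1$ now gives

$$
-W_q\le\langle\ln\nu\rangle+2\ln\int\beta(\tau)\,\|A(1+i\tau)\|_1\,d\tau . \tag{S2}
$$

We next eliminate the memory vectors. For any $B$, the matrices $BG^{(1+i\tau)/2}$ and $B\Psi^\dagger$ have the same nonzero singular values. Hence there are unitaries $U_x$ on the memory space with

$$
\begin{aligned}
\|A(1+i\tau)\|_1&=\mathrm{Re}\sum_x\mathrm{tr}\big(\Psi^\dagger U_xA_xD_x^{-(1+i\tau)/2}\big)\\
&=\mathrm{Re}\sum_{s,x}\pi_s\sqrt{P(x|s)/\nu_{sx}}\;\nu_{sx}^{-i\tau/2}\,z_{xs}\,\langle\psi_s|U_x|\psi_{f(s,x)}\rangle .
\end{aligned}
$$

The unit vector $U_x|\psi_{f(s,x)}\rangle$ depends on the edge only through $y$, and each pair $(s,y)$ comes from at most one edge. The last sum is therefore at most $\gamma(b^\tau)$, where

$$
b^\tau_{sy}=a_{sy}\,\nu_{sx}^{-i\tau/2}z_{xs},\qquad a_{sy}=\pi_s\sqrt{P(x|s)/\nu_{sx}},
$$

and entries that come from no edge are zero.

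Put $F(\phi)=\int\beta(\tau)\,\gamma(b^\tau)\,d\tau$. Adding $W_\mu=\langle w_1\rangle$ to Eq. (S2) gives, for every $\phi$,

$$
\Delta_qW\le\Gamma+2\ln F(\phi). \tag{S3}
$$

For each $\tau$, the nonzero entries of $b^\tau$ have independent uniform phases, so Lemma 2 applies. By the Cauchy–Schwarz inequality,

$$
\sum_sR_s\le\Big(\sum_s\frac{R_s^2}{\pi_s}\Big)^{1/2}=\Big\langle\frac1\nu\Big\rangle^{1/2},\qquad
\sum_yT_y\le\Big(\sum_y\frac{T_y^2}{\Pr(y)}\Big)^{1/2}=\Big\langle\frac{e^{-w_1}}\nu\Big\rangle^{1/2}.
$$

The two brackets sum to one, so their square roots sum to at most $\sqrt2$. Thus $\mathbb EF\le2.81<\sqrt8$. Jensen's inequality in Eq. (S3) proves the bound on the mean.

For the tail we use McDiarmid's inequality [21]. If changing the $j$th of several independent variables changes $F$ by at most $c_j$, then $\mathbb P[F\ge\mathbb EF+h]\le\exp(-2h^2/\sum_jc_j^2)$. Here one phase changes $F$ by at most $2a_{sy}$, and $\sum a_{sy}^2\le\sum_s\pi_s^2$. Therefore

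$$
\mathbb P[F>4]\le\exp\big(-\tfrac12(1.19)^2\,n_{\rm eff}\big)\le2^{-n_{\rm eff}} .
$$

Together with Eq. (S3), this completes the proof of Eq. (3). ∎

## IV. Typical Memory and Work

Let the initial state have any distribution $\lambda$, and put $\rho_\lambda=\sum_s\lambda_s|\psi_s\rangle\langle\psi_s|$. Until Sec. IV C, path probabilities, the $m_t$ and the brackets all refer to this initial law.

Fix $L\ge0$. A *path* $\omega=(s_0,u)$ consists of an initial state and a word of length $L$, with $\Pr(\omega)>0$. At each time $0\le t\le L$ it passes through the *node* $c=(x_1\dots x_t,s_t)$, which has probability $m(c)=m_t$. We write $\omega\ni c$. Summing over all nodes gives $\sum_cm(c)=L+1$.

For a function $h$ on paths, define

$$
A[h]=\sum_\omega h(\omega)\sqrt{\Pr(\omega)}\;z^\omega\,|u\rangle|\psi_{s_L}\rangle\langle s_0| .
$$

The operators $|u\rangle|\psi_{s_L}\rangle\langle s_0|$ are orthonormal in the Hilbert–Schmidt inner product. Iterating Eq. (1) shows that $\mathsf S(A[1])=H_q(\rho_\lambda)$.

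For any positive function $\mu$ on paths, Lemma 1 applied to $A[\mu^{\kappa\zeta}]$ gives

$$
\kappa\,\big(H_q(\rho_\lambda)+\langle\ln\mu\rangle\big)\le\ln\int\beta(\tau)\,\big\|A[\mu^{\kappa(1+i\tau)}]\big\|_p\,d\tau . \tag{S4}
$$

We use $p=1$, where $\kappa=\frac12$, and $p=4$, where $\kappa=-\frac14$.

### A. Upper bound for all phases

**Lemma 3.** For every $\phi$,

$$
H_q(\rho_\lambda)\le-\Big\langle\ln\max_{0\le t\le L}m_t\Big\rangle+\ln(L+1).
$$

*Proof.* Take $\mu=\max_tm_t$. Assign each path to the first of its nodes that attains this maximum, and let $Q_c$ be the set of paths assigned to $c$.

The paths through a node $c$ at time $t$ form a product of a set of initial states and a set of continuations. Given $c$, the values $m_j$ with $j<t$ depend only on the initial state, and those with $j>t$ depend only on the continuation. So $Q_c$ is also a product set.

On $Q_c$ the function $\mu$ equals $m(c)$, the amplitudes factorize, and the output vector depends only on the continuation. This part of $A[\mu^{(1+i\tau)/2}]$ therefore has rank at most one, and its trace norm is $\sqrt{\Pr(Q_c)\,m(c)}$. By the Cauchy–Schwarz inequality these norms sum to at most $\sqrt{L+1}$. Apply Eq. (S4) with $p=1$. ∎

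### B. Lower bound on average

The next estimate handles the reuse of phases by Gaussian decoupling, in the spirit of Ref. [22]. Put $K_0=K_1=1$, and $K_L=(2L)^{2L}$ for $L\ge2$.

**Lemma 4.** Let $B=\sum_\omega b_\omega z^\omega|u,s_L\rangle\langle s_0|$, with fixed coefficients $b_\omega$ and orthonormal vectors $|u,s_L\rangle$. Then

$$
\mathbb E\|B\|_4^4\le K_L\sum_c\Big(\sum_{\omega\ni c}|b_\omega|^2\Big)^2 .
$$

*Proof.* Let $e_1,\dots,e_L$ be the edges of $\omega$. First replace $z^\omega$ by $g^\omega=\prod_tg^{(t)}_{e_t}$, where all the $g_e^{(t)}$ are independent standard complex Gaussians. For the resulting matrix $\tilde B$,

$$
\|\tilde B\|_4^4=\sum_{r,s}\Big|\sum_{u\text{ merging }r,s}\overline{b_{(r,u)}\,g^{(r,u)}}\;b_{(s,u)}\,g^{(s,u)}\Big|^2 .
$$

Group the words $u$ by their shortest prefix $a$ that merges $r$ and $s$. This prefix is empty when $r=s$.

Two words from different groups differ at some position $t$ that lies within both prefixes. The four edges used at that position are distinct, so the cross term has mean zero. In every remaining term, Hölder's inequality bounds the Gaussian expectation by $2^L$.

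Let $N(s,a)$ be the sum of $|b_{(s,u)}|^2$ over the words $u$ that begin with $a$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\|\tilde B\|_4^4\le2^L\sum_{r,s,a}N(r,a)N(s,a)\le2^L\sum_c\Big(\sum_{\omega\ni c}|b_\omega|^2\Big)^2 . \tag{S5}
$$

The second step holds because $(r,a)$ and $(s,a)$ end at the same node. For $L\le1$ this argument applies directly to the phases, with $1$ in place of $2^L$.

For $L\ge2$, realize the phases as $z_e=g_e/|g_e|$, where $g_e=L^{-1/2}\sum_tg_e^{(t)}$. The residuals $g_e^{(t)}-L^{-1/2}g_e$ are independent of all the $g_e$, and their joint law is invariant under multiplication by a common phase. So every nonempty product of residuals has mean zero, and

$$
\mathbb E[g^\omega\,|\,(g_e)_e]=L^{-L/2}\prod_tg_{e_t}.
$$

Now average over the moduli $|g_e|$, using $\mathbb E|g|^j\ge(\sqrt\pi/2)^j$. This gives constants $\alpha_\omega$ with

$$
z^\omega=\alpha_\omega\,\mathbb E[g^\omega\,|\,z],\qquad0<\alpha_\omega\le(4L/\pi)^{L/2}.
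$$

Thus $B$ is the conditional expectation of a matrix $\tilde B$ with coefficients $\alpha_\omega b_\omega$. Jensen's inequality and Eq. (S5) prove the lemma with constant $2^L(4L/\pi)^{2L}\le(2L)^{2L}$. ∎

**Lemma 5.** Let $J$ be a function of $(u,s_L)$ that does not depend on $\phi$. Suppose that, for every $\phi$, the vectors $|u\rangle|\psi_{s_L}\rangle$ with a common value of $J$ are orthonormal. Then

$$
\mathbb E\,H_q(\rho_\lambda)\ge-\Big\langle\ln\sum_{t=0}^Lm_t\Big\rangle-\ln K_L-3H[J].
$$

*Proof.* On paths with $J=j$, take $\mu=\Pr(j)^{-3}\sum_tm_t$. Split $A[\mu^{-(1+i\tau)/4}]=\sum_jB_j$ according to the value of $J$.

Up to an isometry, each $B_j$ has the form in Lemma 4, with $|b_\omega|^2=\Pr(\omega)\,\mu^{-1/2}\,\mathbf 1_{J=j}$. By the Cauchy–Schwarz inequality,

$$
\sum_c\Big(\sum_{\omega\ni c}|b_\omega|^2\Big)^2\le\sum_cm(c)\sum_{\omega\ni c}\frac{\Pr(\omega)\mathbf 1_{J=j}}{\mu}=\Big\langle\mathbf 1_{J=j}\frac{\sum_tm_t}{\mu}\Big\rangle=\Pr(j)^4 .
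$$

Hence $\mathbb E\|\sum_jB_j\|_4\le\sum_jK_L^{1/4}\Pr(j)=K_L^{1/4}$. Average Eq. (S4) with $p=4$, and use $\langle\ln\mu\rangle=\langle\ln\sum_tm_t\rangle+3H[J]$. ∎

### C. Proof of Eqs. (4) and (5)

Return to stationary paths, with $L\ge1$. If $L\ge k$, property (O) lets us take $J$ constant. Otherwise let $J$ be the position of $S_L$ in the posterior ordering, so that distinct pairs $(u,s_L)$ with equal $J$ have distinct words. In both cases $H[J]=\varepsilon_L$.

Define

$$
M_0=-\Big\langle\ln\max_{0\le t\le L}m_t\Big\rangle=C_\mu-\langle\max(w^*,0)\rangle,\qquad
M_1=-\Big\langle\ln\max_{1\le t\le L}m_t\Big\rangle=C_\mu-\langle w^*\rangle .
$$

Lemmas 3 and 5 with $\lambda=\pi$ give

$$
C_q\le M_0+\ln(L+1),\qquad
\mathbb E\,C_q\ge M_0-\ln(L+1)-\ln K_L-3\varepsilon_L . \tag{S6}
$$

The first inequality is Eq. (5). The nonnegative variable $M_0+\ln(L+1)-C_q$ has mean at most $2\ln(L+1)+\ln K_L+3\varepsilon_L$. Hence $\mathbb E|C_q-M_0|\le\delta_L$, which is the memory estimate in Eq. (4).

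For the work, write

$$
H_q(\rho')=H[X_1]+\sum_x\Pr(x)\,H_q(\rho_{\lambda_x}),
$$

where $\lambda_x$ is the law of $S_1$ given $X_1=x$. Apply both lemmas to each $\lambda_x$, with horizon $L-1$ and the same $J$. The node probabilities become $m_t/\Pr(x)$ for $1\le t\le L$, and the factors $\Pr(x)$ cancel $H[X_1]$.

Since $H[J|X_1]\le\varepsilon_L$ and $K_{L-1}\le K_L$, Eq. (S6) also holds with $H_q(\rho')$ and $M_1$ in place of $C_q$ and $M_0$. So $\mathbb E|H_q(\rho')-M_1|\le\delta_L$. Finally, $M_0-M_1=\langle\min(w^*,0)\rangle$, which gives the work estimate. ∎

## V. Example Generators

### A. Markov Generators

Assume $k\le1$ and take $L=1$. By (O), $H_q(\rho')=H[XS']$, so $\Delta_qW=\Delta_qC$. We may also regard $A[h]$ as a matrix with rows $(x,s')$ and columns $s$, in bases that do not depend on $\phi$.

Put $\mu=m_0+m_1$, so that $\Gamma=C_\mu+\langle\ln\mu\rangle$. Lemma 5 with $K_1=1$ and constant $J$ gives $\mathbb E\,\Delta_qW\le\Gamma$.

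For the other direction, we show that every function $h$ on edges satisfies

$$
\big\|A[h\,\mu^{(1+i\tau)/2}]\big\|_1\le\sqrt{2\langle|h|^2\rangle}. \tag{S7}
$$

Split the matrix in two using $1=m_0/\mu+m_1/\mu$. Divide the first part into columns and the second into rows. For $t=0,1$, the trace norm of part $t$ is then at most

$$
\sum_{c\text{ at time }t}\Big(m(c)\sum_{\omega\ni c}\Pr(\omega)\,|h|^2\,\frac{m_t}{\mu}\Big)^{1/2}\le\Big\langle|h|^2\,\frac{m_t}\mu\Big\rangle^{1/2}.
$$

Adding the two bounds proves Eq. (S7). With $h=1$, Eq. (S4) gives $C_q\le-\langle\ln\mu\rangle+\ln2$ for every $\phi$. This completes Eq. (6).

For Eq. (7), form $A[\cdot]$ with the design phases $\phi^0$. Put $A_0=A[1]$, $h=\xi-\eta$ and $v=1-\eta^2=\mathbb E|h|^2$. Use the family

$$
A(\zeta)=\eta\,A_0(A_0^\dagger A_0)^{\kappa\zeta}+A[h\,\mu^{\kappa\zeta}].
$$

Then $A(0)=A[\xi]$, and $\mathsf S(A(0))$ is the memory $C_q$ of the perturbed simulator. Cross terms between the two summands have mean zero, so $\mathbb E\|A(i\tau)\|_2^2=\eta^2+v=1$. The averaged form of Lemma 1 gives

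$$
\kappa\Big(\mathbb E\,C_q-\eta^2C_q(\phi^0)+v\langle\ln\mu\rangle\Big)\le\ln\sup_\tau\mathbb E\|A(1+i\tau)\|_p . \tag{S8}
$$

On the line $\mathrm{Re}\,\zeta=1$, the first summand has $p$-norm exactly $\eta$.

For $p=1$, Eq. (S7) bounds the mean norm by $\eta+\sqrt{2v}\le\sqrt3$.

For $p=4$, the values of $h$ on different edges are independent and centered, and $\mathbb E|h|^4\le4v$ because $|h|\le2$. The argument for Eq. (S5) therefore applies with $4v$ in place of $2^L$. As in Lemma 5, the sum over nodes is at most one. So the mean norm is at most

$$
\eta+(4v)^{1/4}\le(1-v/2)+(1+v/2)=2 .
$$

The bracket in Eq. (S8) thus lies between $-4\ln2$ and $\ln3$. Substituting $C_q=C_\mu-\Delta_qW$ and $\langle\ln\mu\rangle=\Gamma-C_\mu$ gives Eq. (7). ∎

### B. Order-$k$ Markov Generators

Let $d=|\mathcal X|$, $n=d^k$ and $\epsilon=\max P(x|s)$. Since $\epsilon\ge1/d$, the limit $\epsilon\to0$ forces $n\to\infty$. Define an $n\times n$ matrix $M$, zero except on edges, and the associated quantities

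$$
M_{f(s,x),s}=z_{xs}\sqrt{P(x|s)},\qquad G_j=(M^j)^\dagger M^j,\qquad\Lambda_j=\frac1n\,\mathrm{tr}\,G_j\ln G_j .
$$

After $k$ steps the state equals the emitted word. Hence $\Omega=G_k$ and $C_q=\ln n-\Lambda_k$.

After $k-1$ steps the state consists of the last symbol of the initial state, followed by the emitted word. So $(G_{k-1})_{rs}$ equals $\Omega_{rs}$ if $r$ and $s$ end in the same symbol, and is zero otherwise. This is the Gram matrix of the $n$ equiprobable vectors $|x\rangle|\psi_{s'}\rangle$ that make up $\rho'$. Hence $H_q(\rho')=\ln n-\Lambda_{k-1}$.

Since $C_\mu=\ln n$ and $W_\mu=0$,

$$
\Delta_qC=\Lambda_k,\qquad\Delta_qW=\Lambda_k-\Lambda_{k-1}. \tag{S9}
$$

We have $\Lambda_0=0$. For $j\ge1$ we import two facts about the Fuss–Catalan law $\mathrm{FC}_j$, which has compact support in $[0,\infty)$:

- Its $N$th moment, $\frac1{jN+1}\binom{(j+1)N}{N}$, counts the noncrossing pairings of the word $((M^\dagger)^jM^j)^N$ that match each $M$ with an $M^\dagger$ [14,23].
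- Its entropy integral is $\int x\ln x\;d\mathrm{FC}_j=\sum_{i=2}^{j+1}1/i$ [13].

Our matrix $M$ is sparse and inhomogeneous, so we check the convergence of its moments directly.

Expand $\mathrm{tr}\,G_j^N$ over closed walks of length $2\ell$, where $\ell=jN$. Group the walks by the pattern of coincidences among their states. Each pattern is a connected directed graph, say on $v$ vertices, and the number of patterns depends only on $\ell$.

A walk has nonzero mean only if it is *balanced*, meaning that each edge is used equally often by $M$ and by $M^\dagger$. Its weight is then a product of $\ell$ transition probabilities.

Keep one factor for each edge of a spanning tree, and bound the other factors by $\epsilon$. Double stochasticity lets us sum out the leaves one at a time, whichever way their edges point. A balanced pattern therefore contributes at most $n\epsilon^{\ell-v+1}$.

After division by $n$, only patterns with $v=\ell+1$ survive. These are trees traversed once in each direction, and they correspond to the noncrossing pairings above. For each tree, the sum over all labelings is exactly $n$. Its noninjective labelings belong to balanced patterns with fewer vertices, so they contribute $O(n\epsilon)$. Thus $n^{-1}\mathbb E\,\mathrm{tr}\,G_j^N$ converges to the $N$th moment of $\mathrm{FC}_j$.

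For the variance, two walks with no common edge are independent. Any other pair has zero covariance unless it is jointly balanced, and then its covariance is at most the product of the moduli of the two weights. The union of such a pair is connected, so the spanning-tree bound applies again. Hence $\mathrm{Var}(n^{-1}\mathrm{tr}\,G_j^N)=O(1/n)$.

The empirical spectrum of $G_j$ therefore converges weakly to $\mathrm{FC}_j$, in probability. Convergence of the second moment controls the tail of $x\ln x$, so $\Lambda_j\to\sum_{i=2}^{j+1}1/i$ in probability. Equation (S9) now gives Eq. (8). ∎

Finally, we give the sequence with a large zero-phase advantage. For $d\ge3$, take $\mathcal X=\mathbb Z_d$ and

$$
P(x\,|\,x_1\dots x_k)=\frac1d\Big[1+\theta_{x_2\dots x_k}\cos\frac{2\pi(x-x_1)}d\Big],
$$

where the numbers $\theta_{x_2\dots x_k}\in(0,1/d]$ are distinct. Summing over either $x$ or $x_1$ gives one, so the chain is doubly stochastic. Its probabilities are positive and at most $2/d$. The first Fourier coefficient of $P(\cdot|s)$ determines $s$, so the generator is an ε-machine. Equation (8) applies as $d\to\infty$.

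At $\phi=0$, every overlap is at least $(1-1/d)^k\ge1-k/d$. So $\rho$ has an eigenvalue of at least $1-k/d$, and $C_q=O(d^{-1}\ln d)$ at fixed $k$. Since $\ln d\le H_q(\rho')\le\ln d+C_q$, the zero-phase advantage is $\ln d-o(1)$, while the typical advantage tends to $1/(k+1)$.
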